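# Saturation: A Short Proof of the LP–OTM Equivalence in Multi-Draft Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Draft Speculative Decoding (MDSD) speeds up a language model by proposing several tokens and keeping one of them as often as the target distribution permits. The best verification rule solves an Optimal Transport problem with Membership Cost (OTM). The main theorem of the SpecHub paper says that a smaller linear program (LP), which records only accepted drafts, has the same optimum. Existing proofs build a coupling from normalized residuals and then compute its marginals. We give a proof that does neither. Both problems maximize the same score over nonnegative tables, and a maximizer of greatest total mass is already a coupling. The argument covers every joint draft distribution and every number of drafts. We also give short proofs of SpecHub's correctness and acceptance guarantees.

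## 1 Introduction

Autoregressive language models produce one token per forward pass. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces this cost by letting a small model propose tokens for the large model to check. Multi-draft methods offer several candidates for each position (Miao et al., 2024), and Z. Sun et al. (2023) identified the best way to choose among them with a transport problem, OTM.

With vocabulary $\mathcal V$ and $k$ drafts, OTM has $|\mathcal V|^{k+1}$ variables. R. Sun et al. (2024, Theorem 1) showed that an LP with $k|\mathcal V|^k$ variables has the same value, and used it to design SpecHub. Their proof extends an LP solution to a coupling by an explicit formula. The simplest earlier proof we know uses a cleaner version of that formula (Hu et al., 2025; Thomas and Pal, 2025). It still needs two residual vectors, a normalizer that may vanish, and two marginal computations.

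In this paper, we remove the formula. Among the best partial transport plans, choose one that moves the most mass. If it moved less than everything, some draft tuple would have mass left over and some token would have room for it, so it could move more. The plan is therefore a coupling. Appendix A gives the complete proof, which uses only the fact that a continuous function attains its maximum on a compact set.

The same observation explains why SpecHub accepts its top token with the full target probability. Appendix B uses this to recover the other three theorems of R. Sun et al.

## 2 Background and Related Work

We fix notation for one decoding step and recall the baseline verifier.

**Speculative Sampling.** Let $p$ and $q$ be the target and draft distributions on a finite vocabulary $\mathcal V$. Put

$$
\alpha=\sum_y\min(p(y),q(y)),\qquad d(y)=\max(p(y)-q(y),0),
$$

so that $\sum_y d(y)=1-\alpha$. A single draft $y\sim q$ is kept with probability $\min(1,p(y)/q(y))$. Rejection has probability $1-\alpha$, and is followed by a draw from $d/(1-\alpha)$.

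**Recursive Rejection Sampling.** After a rejection, Recursive Rejection Sampling (RRS) tests a second independent draft against the new target $d/(1-\alpha)$. The unconditional probability that it accepts $y$ as the second draft is therefore

$$
S_{\mathrm{RRS}}(y)=\min\bigl(d(y),(1-\alpha)q(y)\bigr).\tag{1}
$$

If $\alpha=1$, both sides are zero.

## 3 Mathematical Formulation of Multi-Draft Verification

This section defines the two optimization problems and states their equivalence. Let $Q$ be any distribution on draft tuples $x=(x_1,\dots,x_k)\in\mathcal V^k$. The drafts may be dependent, tokens may repeat, and probabilities may be zero. We write $y\in x$ if $y=x_i$ for some $i$.

### 3.1 The Transport Problem

A *coupling* is a nonnegative table $\pi$ on $\mathcal V^k\times\mathcal V$ in which row $x$ sums to $Q(x)$ and column $y$ sums to $p(y)$. OTM minimizes, over all couplings, the rejection probability

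$$
C(\pi)=1-\sum_x\sum_{y\in x}\pi(x,y).
$$

### 3.2 The Reduced Linear Program

The LP has a variable $w(x,i)\ge0$ for the probability of drafting $x$ and accepting its $i$-th token:

$$
\begin{aligned}
\text{minimize}\quad&1-\sum_{x,i}w(x,i)\\
\text{subject to}\quad&\sum_i w(x,i)\le Q(x)&&(x\in\mathcal V^k),\\
&\sum_{(x,i):\,x_i=y}w(x,i)\le p(y)&&(y\in\mathcal V).
\end{aligned}\tag{2}
$$

R. Sun et al. denote this variable by $\pi(x_{1:k},x_i)$. That notation could be read as requiring $w(x,i)=w(x,j)$ whenever $x_i=x_j$. Our proof applies with or without this requirement.

**Theorem 1 (LP–OTM Equivalence; R. Sun et al., 2024).** *For every finite $\mathcal V$, every $k\ge1$, and all distributions $Q$ on $\mathcal V^k$ and $p$ on $\mathcal V$, the optimal value of (2) equals the minimum of $C(\pi)$ over couplings of $Q$ and $p$.*

*Proof.* The proof is in Appendix A. ∎

## 4 SpecHub

SpecHub uses two drafts, one of which is always a fixed most likely draft token $a$, the hub. Its definition requires $q(a)<1$. With $c=q(a)/(1-q(a))$, it samples pairs from

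$$
Q(y,a)=q(y),\qquad Q(a,y)=c\,q(y)\qquad(y\ne a).
$$

It first accepts as much of each non-hub token as possible, and then offers the remaining draft mass to the hub. Appendix B.1 specifies the procedure.

**Analysis.** The output has distribution $p$ (Theorem 2), and the hub is accepted with probability exactly $p(a)$ (Corollary 1). The total acceptance rate is

$$
p(a)+\sum_{y\ne a}\min\left(p(y),\frac{q(y)}{1-q(a)}\right).\tag{3}
$$

If $c>1-\alpha$, SpecHub accepts the second draft at least as often as RRS does (Theorem 3). If $q(a)>1/2$, its total rate is at least that of OTM with two independent drafts (Theorem 4).

The original statements of the last two results say "higher", which in general must be read as "at least as high". For $p=q=(2/3,1/3)$, both hypotheses hold and both comparisons are ties. We also give conditions for strict improvement.

## 5 Comparison of Proofs

All the proofs discussed here obtain an LP solution by discarding the entries with $y\notin x$. They differ in how they obtain a coupling.

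**Product Completion.** Write an LP solution as a table $m$. Let $r(x)$ and $s(y)$ be the amounts by which its rows and columns fall short of $Q$ and $p$. The completion used by Hu et al. (2025), as recorded by Thomas and Pal (2025, Section 3.2), is

$$
\pi(x,y)=m(x,y)+\frac{r(x)s(y)}{\sum_z s(z)}.\tag{4}
$$

To prove Theorem 1 this way, one shows that $r$ and $s$ have equal totals and treats a zero total separately. One then evaluates both marginals of (4) and checks that acceptance has not decreased.

**The Original Proof.** R. Sun et al. add the product in (4) only where $y\notin x$. This does not complete every feasible solution. For $k=1$, uniform $p=Q$ on two tokens, and $w=0$, it gives total mass $1/2$. It does work for optimal solutions, after one further step: $r(x)s(y)=0$ whenever $y\in x$, since otherwise $m(x,y)$ could be raised.

**Saturation.** Our proof replaces the construction and its verification by a tie-break among maximizers.

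| Ingredient | Original proof | Product completion | Appendix A |
|---|---|---|---|
| Residual vectors | two | two | none |
| Formula for the coupling | piecewise | equation (4) | none |
| Marginal sums to evaluate | two | two | none |
| Zero normalizer | not treated | separate case | does not arise |
| Choice of optimizer | any | any | one of greatest mass |

## 6 Related Work

**Multi-Draft Speculative Decoding.** Khisti et al. (2025) decompose optimal verification into token selection followed by single-draft sampling. Hu et al. (2025) dualize the relaxed LP and express its value as a minimum over subsets. They also study greedy drafting, whose optimal rate for two drafts is (3). Thomas and Pal (2025) approach the LP through maximum flows and convex minimization. Weng et al. (2026) extend greedy drafting and its verification across the levels of a tree.

**Completing Partial Plans.** Raising the entry shared by a deficient row and a deficient column is a classical step. It underlies the northwest-corner rule for transportation problems, and the fact that every doubly substochastic matrix lies below a doubly stochastic one (von Neumann, 1953). Koperberg (2024) uses its matching analogue, pairing off unmatched vertices, to prove Strassen's theorem with deficiency. We claim no novelty for this step. Our contribution is to use it in extremal form in place of the residual computations behind Theorem 1 and the top-token guarantee. None of these earlier results is assumed in our proofs.

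## 7 Conclusion

The reduced LP and OTM agree because adding mass to a partial plan never lowers acceptance, and a plan to which nothing can be added is a coupling. The same accounting of mass gives SpecHub's top-token guarantee. Its comparisons with RRS and OTM then follow token by token.

## Limitations

The proof through (4) is already short, so the saving over it is small in absolute length. The gain is that no formula has to be found or verified. Formula (4) remains convenient for implementation, and we do not give a faster algorithm for the LP. Like the original theorems, our statements concern a single decoding step.

## A Correctness of the Reduced LP

*Proof of Theorem 1.* Call a nonnegative table $m$ on $\mathcal V^k\times\mathcal V$ *admissible* if its row sums are at most $Q$ and its column sums are at most $p$. Its *mass* is the sum of all its entries, and its *score* is the sum of those with $y\in x$. The admissible tables form a nonempty compact set. Among those with the highest score $\sigma$, choose a table $m^*$ of greatest mass.

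*The LP has value $1-\sigma$.* Erasing the entries with $y\notin x$ preserves admissibility and score. The admissible tables that vanish there are exactly the tables $m(x,y)=\sum_{i:\,x_i=y}w(x,i)$ with $w$ feasible for (2): to recover $w$, split each entry evenly among its positions $i$. Under this correspondence, the LP objective is one minus the score.

*OTM has value $1-\sigma$.* Both $Q$ and $p$ sum to $1$. If $m^*$ had mass below $1$, some row and some column would thus be strictly below their bounds. Slightly raising their common entry would add mass without lowering the score, contrary to the choice of $m^*$. So $m^*$ has mass $1$, all its bounds are tight, and it is a coupling of cost $1-\sigma$. No coupling costs less, because every coupling is admissible. ∎

**Remark.** Although the theorem does not need it, the same step turns any optimal LP solution into an optimal coupling. Start from its table, and repeatedly raise the entry shared by a deficient row and a deficient column until one of them is full. This takes at most $|\operatorname{supp}Q|+|\operatorname{supp}p|$ steps.

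## B Properties of SpecHub

### B.1 The Procedure

Give each token $y$ a *demand*, initially $p(y)$. Let $R$ be a set of draft pairs containing $y$. A *transfer from $R$ to $y$* uses two numbers:

- $u$, the probability that the drafted pair lies in $R$ and no token has yet been returned;
- $v$, the current demand of $y$.

On the event defining $u$, the transfer returns $y$ with probability $\min(1,v/u)$. Whatever pair was drafted, the demand of $y$ is reduced by $\min(u,v)$. A transfer with $u=0$ is skipped. The numbers $u$ and $v$ depend only on $p$ and $q$.

SpecHub draws a pair from the distribution $Q$ of Section 4 and proceeds as follows.

1. For each $y\ne a$, transfer from $\{(y,a)\}$ to $y$.
2. For each $y\ne a$, transfer from $\{(a,y)\}$ to $y$.
3. Transfer from $\{(a,y):y\ne a\}$ to $a$.
4. Transfer from $\{(y,a):y\ne a\}$ to $a$.
5. If nothing has been returned, draw a token in proportion to the remaining demands.

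Steps 1 and 3 accept the first draft, and steps 2 and 4 accept the second. This is the transport plan of R. Sun et al. (2024, Appendix B.1). Their pseudocode places the updates for $a$ inside conditional branches. We follow their plan and their proof, in which those updates are unconditional.

### B.2 Correctness

Let $A(y)$ be the probability that $y$ is accepted, that is, returned in steps 1–4.

**Theorem 2 (Exactness).** *SpecHub returns each token $y$ with probability $p(y)$.*

*Proof.* A transfer returns its token with probability $\min(u,v)$, exactly the amount deducted from the demand. The final demands are therefore $p(y)-A(y)\ge0$. Their sum, $1-\sum_yA(y)$, is the probability of reaching step 5. Hence step 5 returns $y$ with probability $p(y)-A(y)$. ∎

**Corollary 1 (Acceptance of the Hub).** *$A(a)=p(a)$.*

*Proof.* Suppose $A(a)<p(a)$. The demand of $a$ is then never exhausted, so steps 3 and 4 accept every pair that reaches them. This gives $\sum_yA(y)=1$, which is impossible because $A\le p$ with strict inequality at $a$. ∎

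### B.3 Acceptance Rate

For $y\ne a$, step 1 accepts $y$ with probability $\min(p(y),q(y))$, leaving demand $d(y)$. Step 2 then accepts it with probability $\min(d(y),c\,q(y))$. Adding these gives

$$
A(y)=\min\bigl(p(y),(1+c)q(y)\bigr)\qquad(y\ne a).\tag{5}
$$

Together with Corollary 1, this proves (3). The comparisons below follow the token-by-token approach of R. Sun et al. We add the check for the hub in second position and the conditions for strictness.

**Theorem 3 (Comparison with RRS).** *Suppose $q(a)/(1-q(a))>1-\alpha$. Then SpecHub accepts each token as the second draft with at least the probability that RRS does. If $q$ has full support and $p\ne q$, its second-draft acceptance rate is strictly higher.*

*Proof.* Let $S(y)$ be the probability that SpecHub accepts $y$ as the second draft. The pairs in step 3 have total probability $q(a)$, so Corollary 1 gives $S(a)\ge\max(p(a)-q(a),0)=d(a)$. Combining this with step 2 and (1), we have for every $y$

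$$
S(y)\ \ge\ \min\bigl(d(y),c\,q(y)\bigr)\ \ge\ \min\bigl(d(y),(1-\alpha)q(y)\bigr)=S_{\mathrm{RRS}}(y).
$$

If $p\ne q$, the vectors $d$ and $(1-\alpha)q$ have equal sums but differ at any token where $p<q$. Hence $d(z)>(1-\alpha)q(z)$ for some $z$. When $q(z)>0$, the second inequality is strict at $z$. ∎

**Theorem 4 (Comparison with OTM).** *Suppose $q(a)>1/2$. Then SpecHub's total acceptance rate is at least that of OTM with $Q=q^{\otimes2}$. If $q$ has full support, it is strictly higher unless the OTM rate is already $1$.*

*Proof.* Two independent drafts contain $y$ with probability at most $2q(y)$. Any coupling therefore accepts $y$ with probability at most $\min(p(y),2q(y))$. Since $1+c>2$, this is at most $A(y)$, by (5) and Corollary 1. Summing over $y$ proves the first claim.

Now suppose that $q$ has full support and the OTM rate is below $1$. If SpecHub's rate is $1$, it is strictly higher. Otherwise some $y\ne a$ has $A(y)<p(y)$. Then $A(y)=(1+c)q(y)>2q(y)$, so the comparison is strict at $y$. ∎
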